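# Optimism Cannot Bluff: UCB Self-Play in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two bandit algorithms that play a zero-sum matrix game against each other, each seeing only its own actions and noisy rewards. This is the basic step of decoupled Monte Carlo tree search. Upper-confidence-bound (UCB) algorithms were known to fail here in a noiseless example, which left open whether randomness restores convergence. We show that it does not. For any exploration constants, UCB1 self-play finds the value of a game almost surely if and only if the game has a pure saddle point. Otherwise, every open interval between the two pure security levels traps the average payoff with positive probability. In $2\times2$ games with Gaussian noise and no saddle point, failure has probability one. For a class of policies that includes the PUCT and MOSS-type bonuses, failure has probability one in almost every game without a saddle point, of any size.

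## 1 Introduction

Many game-playing programs handle simultaneous moves by giving each player its own bandit algorithm and letting the two learn against each other. In tree search this is the decoupled form of UCT (Kocsis and Szepesvári, 2006). In dueling bandits it is called sparring (Ailon et al., 2014). If both algorithms have adversarial regret guarantees, the average payoff converges to the value of the game. In practice the usual choice is UCB1 (Auer et al., 2002), which has no such guarantee but often plays better (Tak et al., 2014).

Little is known about whether this choice is sound. Shafiei et al. (2009) gave a variant of rock-paper-scissors in which UCT settles away from equilibrium. That example has deterministic payoffs, and Bošanský et al. (2016) found experimentally that random tie-breaking can bring UCT much closer to equilibrium. One might therefore hope that the failure is an artifact of synchronization, which noisy outcomes would remove. This raises a basic question: *in which zero-sum games does UCB self-play find the value when outcomes are noisy?*

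We show that it does so exactly when the game can be solved without randomizing. The cause is a ratchet. An index policy updates only its top action, so its second-largest index can fall but can hardly rise. To sustain a mixed equilibrium, this index must converge to exactly the value of the game, and an overshoot cannot be corrected.

**Contributions.**

- We prove an information-theoretic obstruction for all index policies whose bonus is at most of order $t^{-1/2}$ on frequently played actions. They learn a mixed equilibrium with probability zero (Theorem 1).
- We characterize the games in which UCB1 self-play is consistent for the value, and the range of payoffs at which it can be trapped (Theorem 2). This covers games of all sizes, all exploration constants, and Gaussian or Bernoulli outcomes.
- We show that UCB1 misses the value almost surely in every Gaussian $2\times2$ game without a saddle point, including matching pennies (Theorem 3).

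Section 2 gives the model, Sections 3 and 4 state the results, and Section 5 lists what remains open. Proofs are in the appendices.

**Related work.**

*Self-play with bandit feedback.* Convergence results for simultaneous-move search (Lisý et al., 2013) and for sparring (Dudík et al., 2015; Zimmert and Seldin, 2021) use algorithms with adversarial guarantees. O'Donoghue et al. (2021) show that optimism works if a player observes the opponent's actions and solves an optimistic matrix game. Our players do neither.

*Failures of convergence.* UCB learners can collude in general-sum pricing games (Hansen et al., 2021; Douglas et al., 2024; Bichler et al., 2024). The collusion theorems there concern noiseless payoffs, and noise is studied by simulation. Vlatakis-Gkaragkounis et al. (2020) show that mixed equilibria do not attract the iterates of regularized learning. In our setting even the time averages fail.

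*Techniques.* Guo et al. (2021) estimate rewards from a UCB learner's actions by comparing indices at an action's last pull, and they note that behavior is invariant to reward shifts. We use both devices (Lemmas 2 and 3). The ratchet is related to Weber's (1992) prevailing charge. The proof of Theorem 1 is in the spirit of Farrell's (1964) lower bound for sequential tests.

## 2 Preliminaries

### 2.1 Index policies in a matrix game

In round $t$, player 1 picks a row $i_t$ of a matrix $A$ and player 2 picks a column $j_t$. An outcome $r_t$ with mean $A_{i_tj_t}$ is then drawn afresh. It is either *Gaussian* with a fixed positive variance, which we rescale to one, or *Bernoulli*, in which case all entries lie in $(0,1)$. The players receive $r^1_t=r_t$ and $r^2_t=-r_t$. Write $\bar r_t$ for the average of the first $t$ outcomes.

We call both rows and columns *actions*, and let $K$ be their total number. After $t$ rounds, action $a$ has been played $n_a(t)$ times and has earned its owner a total reward $G_a(t)$. Its *index* is
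$$U_a(t)=\frac{G_a(t)}{n_a(t)}+b_a(n_a(t),t),$$
where $b_a\ge0$ is a deterministic bonus.

An *index policy* first tries each action once. Afterwards it *selects* at time $t$ an action of largest index and plays it in round $t+1$. Ties are broken in a fixed order or uniformly at random. Let $u_p(t)$ be the largest index of player $p$. It is at least that player's average reward.

UCB1 uses $b_a(n,t)=c_p\sqrt{(\log t)/n}$. The constants $c_1,c_2>0$ are arbitrary and may differ.

### 2.2 The self-play problem

Let $v^*$ be the value of $A$. The pure security levels are
$$\underline v=\max_i\min_jA_{ij}\ \le\ v^*\ \le\ \overline v=\min_j\max_iA_{ij}.$$
The game has a *saddle point* if $\underline v=\overline v$. The regrets are
$$R_1(T)=\max_i\sum_{t\le T}(A_{ij_t}-A_{i_tj_t}),\qquad R_2(T)=\max_j\sum_{t\le T}(A_{i_tj_t}-A_{i_tj}).$$

Let $\mathcal S$ be the event that $\max_pR_p(T)=o(T)$. The sum of the regrets is $T$ times the duality gap of the empirical action frequencies, and
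$$\frac{\max_pR_p(T)}T\ge\Big|\frac1T\sum_{t\le T}A_{i_tj_t}-v^*\Big|.\tag{1}$$
So, up to a null set, $\mathcal S$ is the event that $\bar r_t\to v^*$ and the frequencies approach the set of equilibria.

## 3 Fundamental Limits on Learning Mixed Equilibria

### 3.1 An information-theoretic obstruction

**Definition 1.** An index policy is *narrow* if $n\,b_a(n,t)=O(\sqrt t)$ uniformly over $n\le t$ and, for every $\eta>0$,
$$b_a(n,t+1)-b_a(n,t)\le O(t^{-3/2})\quad\text{uniformly over }\eta t\le n\le(1-\eta)t.$$

The following bonuses are narrow:

- the PUCT bonus $c_a\sqrt t/(1+n)$ (Silver et al., 2017);
- the anytime bonus $c\sqrt{\max\{1,\log(t/(Kn))\}/n}$, modeled on MOSS (Audibert and Bubeck, 2009), and its relative $c\sqrt{\log(t/n)/n}$;
- the fixed-confidence bonus $c/\sqrt n$.

**Theorem 1** (Proof in Appendix B). *Let both players use narrow index policies. Suppose that $A$ has a unique equilibrium, in which both players mix. With Gaussian outcomes, $\mathbb P(\mathcal S)=0$. With Bernoulli outcomes, the same holds for Lebesgue-almost every such $A$.*

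Every nondegenerate game without a saddle point meets the hypothesis, so almost every game without a saddle point does.

The proof views the ratchet as an estimator. On $\mathcal S$, one player's ratchet approaches $v^*$ from above and the other's approaches $-v^*$ from above. Since the rewards sum to zero, both must be accurate to $O(t^{-1/2})$. An estimator that accurate must sometimes fall below its target, and a ratchet cannot recover from this.

### 3.2 Why UCB1 needs a different argument

The UCB1 bonus is wider by a factor $\sqrt{\log t}$. An estimator can remain above its target forever at that accuracy, as the top index does in an ordinary bandit problem. For UCB1 we must therefore follow the interaction of the two players round by round.

## 4 Self-Play of UCB1

### 4.1 Consistency holds exactly for saddle points

**Theorem 2** (Proof in Appendix C). *Let both players use UCB1 in any matrix game, with Gaussian or Bernoulli outcomes.*

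*(a) Almost surely, every limit point of $\bar r_t$ lies in $[\underline v,\overline v]$.*

*(b) For every nonempty open interval $J\subset[\underline v,\overline v]$, with positive probability $\bar r_t\in J$ for all large $t$.*

*Hence $\bar r_t\to v^*$ almost surely if $A$ has a saddle point. If it does not, convergence to $v^*$ fails even in probability.*

In the trap, one player holds an action while the other searches for a reply that beats it. They then exchange roles. These phases grow geometrically, while the ratchets move by a summable amount.

For $2\times2$ games, failure is certain.

**Theorem 3** (Proof in Appendix D). *Let both players use UCB1 in a $2\times2$ game with Gaussian outcomes and no saddle point. Then $\mathbb P(\bar r_t\to v)=0$ for every $v\in(\underline v,\overline v)$, and in particular for $v=v^*$.*

**The main technical step.** Theorem 3 rests on an approximate conservation law. Each ratchet falls only when its owner switches actions, and the players switch in alternating bursts. The two ratchets therefore fall in a fixed proportion. A linear combination of them predicts the limit with error $o(t^{-1/2})$, which is more accuracy than $t$ Gaussian observations allow.

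### 4.2 A consequence: regret and action frequencies

**Corollary 1** (Proof in Appendix E). *Let both players use UCB1 in a game without a saddle point.*

*(a) $\liminf_T\mathbb E[\max_pR_p(T)]/T>0$.*

*(b) If the game is $2\times2$ and Gaussian, and some player's equilibrium strategy is not uniform, then the frequencies converge to the equilibrium with probability zero.*

Part (a) applies to sparring on every preference matrix with entries in $(0,1)$ in which each arm loses to some other arm.

## 5 Discussion

Noise does not repair UCB self-play. Since a matrix game is a search tree of depth one, the same conclusion applies to decoupled UCT.

Three questions remain. Beyond Gaussian $2\times2$ games, we prove failure of UCB1 with positive probability, not with probability one. Theorems 1 and 3 do not bound the size of the limiting error. Finally, in games with a saddle point we prove convergence of the payoff only, so we do not address the regret conjecture of Ailon et al. (2014), which concerns that case.

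# Appendix

Appendix A collects general lemmas, Appendices B–D prove the theorems, and Appendix E proves the corollary. The positive constants $c,C$ may change from line to line. They may depend on the game, the policies and the target value or interval, but not on time.

The noise $\xi_t=r_t-A_{i_tj_t}$ is conditionally $1$-sub-Gaussian. Hence, almost surely, $\max_{s\le t}|r_s|=O(\sqrt{\log t})$, and the noise summed over the plays of any one action $a$ is $O(\sqrt{t\log t})$. That sum is also $o(n_a(t))$ if $n_a(t)\to\infty$. An action is *idle* while it is not played.

## A Preliminary lemmas for index policies

**Lemma 1 (ratchet).** *Let $\lambda(t)$ be the second-largest index in a fixed set $Q$ of at least two actions of one player. For $t\ge K$,*
$$\lambda(t+1)\le\lambda(t)+\max_{a\in Q}\big[b_a(n_a(t),t+1)-b_a(n_a(t),t)\big].$$
*For UCB1, the bracket is at most $C/(t\sqrt{n_a(t)\log t})$.*

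*Proof.* Remove from $Q$ an action of largest index, choosing the selected action if it lies in $Q$. The remaining actions are idle and have indices at most $\lambda(t)$. Each of these indices changes by its bracket. The UCB1 bound follows by differentiating in $t$. ∎

**Lemma 2 (last pull).** *If action $a$ of player $p$ was last played, up to time $t$, in round $s+1>K$, then $n_a(t)=n_a(s)+1$ and*
$$G_a(t)=n_a(s)\big[u_p(s)-b_a(n_a(s),s)\big]+r^p_{s+1}.$$

*Proof.* The action was selected at time $s$, so $U_a(s)=u_p(s)$. ∎

**Lemma 3 (shifts).** *Adding $\theta$ to all outcomes leaves all selections unchanged. Moreover, suppose outcomes are Gaussian, and let $V$ be a function of the first $T$ rounds that increases by $\theta$ under this shift. Then $\mathbb P(|V|\le\delta/\sqrt T)\le\delta$ for all $\delta>0$.*

*Proof.* By induction on time, the shift adds $\theta$ to every index of player 1 and $-\theta$ to every index of player 2. This proves the first claim.

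Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_T$. Then $V-\bar\xi$ is a function of the tie-breaking randomness and of $(\xi_t-\bar\xi)_{t\le T}$. It is thus independent of $\bar\xi\sim N(0,1/T)$. So $V$ has a density bounded by $\sqrt{T/2\pi}$. ∎

## B Proof of Theorem 1

Choose two actions of each player from the equilibrium support, and let $\eta>0$ be smaller than their four probabilities. Fix $t_0\ge K$. Let $H_t$ be the event that $n_a(s)\ge\eta s$ for these four actions and all $s\in[t_0,t]$.

Let $X_t$ be the smaller of the two chosen indices of player 1, and define $Y_t$ likewise for player 2. By narrowness and Lemma 1, there is a constant $L$ such that $nb_a(n,t)\le L\sqrt t$ and, on $H_t$,
$$X_t\le X_s+L/\sqrt s,\qquad Y_t\le Y_s+L/\sqrt s\qquad(t_0\le s\le t).\tag{2}$$
The same bound holds for the rise of any of the four indices over an idle stretch beginning at time $s$.

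Let $\mathbb P_\theta$ denote play in the game $A+\theta$, obtained by adding $\theta$ to each entry. This game has the same equilibrium and has value $v_\theta=v^*+\theta$. The admissible $\theta$ form an open interval. Set
$$E_\theta=H_\infty\cap\{\bar r_t\to v_\theta\},\qquad f(\theta)=\mathbb P_\theta(E_\theta).$$
Under $\mathbb P_\theta$, the event $\mathcal S$ is almost surely contained in the union of the events $E_\theta$ over $t_0$.

It suffices to show that $f=0$ almost everywhere. In the Gaussian case $f$ is constant by Lemma 3. In the Bernoulli case we apply Fubini's theorem along the lines $\{A+\theta\}$. We need one lemma, proved below.

**Lemma 4.** *Let $M=(4K+1)L+2$. Then $\mathbb P_\theta$-almost surely on $E_\theta$, we have $|X_t-v_\theta|\le M/\sqrt t$ for all large $t$.*

Put $F_t(\theta)=H_t\cap\{|X_t-v_\theta|\le M/\sqrt t\}$. Lemma 4 gives $\liminf_t\mathbb P_\theta(F_t(\theta))\ge f(\theta)$.

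Fix compact admissible intervals $\Theta\subset\operatorname{int}\Theta'$, and let $h_t=(M+L+1)/\sqrt t$. Take $t$ large enough that $\Theta+h_t\subset\Theta'$. For $\theta\in\Theta$, consider the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta+h_t}$ over $t$ rounds. Each of its $t$ factors has conditional second moment at most $e^{Ch_t^2}$, so its second moment is bounded. By Cauchy–Schwarz,
$$\mathbb P_{\theta+h_t}(F_t(\theta))\ge c\,\mathbb P_\theta(F_t(\theta))^2.\tag{3}$$

Now fix $\phi$. On $F_t(\phi-h_t)$ we have
$$-(2M+L+1)\le\sqrt t\,(X_t-v_\phi)\le-(L+1).$$
If $H_{t'}$ also holds for some $t'>t$, then (2) gives $X_{t'}\le v_\phi-1/\sqrt t$. This rules out $F_{t'}(\phi-h_{t'})$ whenever $t'>(2M+L+1)^2t$.

Along a sufficiently sparse sequence $(t_k)$, these events are therefore disjoint. Integrating over $\phi$ and using (3),
$$|\Theta'|\ \ge\ \sum_k\int_{\Theta'}\mathbb P_\phi\big(F_{t_k}(\phi-h_{t_k})\big)\,d\phi\ \ge\ c\sum_k\int_\Theta\mathbb P_\theta(F_{t_k}(\theta))^2\,d\theta.$$
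The terms on the right must tend to zero. Fatou's lemma gives $\int_\Theta f^2=0$. ∎

### B.1 Proof of Lemma 4

Let $a,a'$ be the chosen actions of player 1, and fix $s\ge t_0$. Take a time $s'\ge s$ at which $a$ is selected, and let $t$ be the next time at which $a'$ is selected. Then $U_{a'}(s')=X_{s'}$, so
$$\bar r_t\le u_1(t)=U_{a'}(t)\le X_{s'}+L/\sqrt{s'}\le X_s+L/\sqrt s+L/\sqrt{s'}.$$
Letting $s'\to\infty$, and arguing in the same way for player 2, we obtain
$$X_s\ge v_\theta-L/\sqrt s,\qquad Y_s\ge-v_\theta-L/\sqrt s.\tag{4}$$

Next, take any action $e$ of player 1 that was last played in round $s+1\le t$, with $s\ge t_0$. We have $u_1(s)\ge X_s\ge X_t-L/\sqrt s$ and $n_e(s)\le s$. By Lemma 2,
$$G_e(t)\ge n_e(t)X_t-2L\sqrt t-|X_t|-|r_{s+1}|.$$
The sequence $X_t$ is almost surely bounded on $H_\infty$. So an action not played after $t_0$ has $G_e(t)-n_e(t)X_t=O(1)$.

Summing over actions gives $X_t\le\bar r_t+(2KL+1)/\sqrt t$ for large $t$. Similarly, $Y_t\le-\bar r_t+(2KL+1)/\sqrt t$. Add these two bounds and apply (4). ∎

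## C Proof of Theorem 2

### C.1 Proof of part (a)

Consider a row attaining $\underline v$. If it is played infinitely often, its sample mean has limit inferior at least $\underline v$. Otherwise its bonus diverges. In either case $\liminf u_1(t)\ge\underline v$.

For every $\delta>0$, summing Lemma 2 over rows gives $t\bar r_t\ge t(\underline v-\delta)-O(\sqrt{t\log t})$. The bound for player 2 is symmetric. ∎

### C.2 Proof of part (b)

Choose $v\in J$ that is not an entry of $A$. Choose $\varepsilon>0$ so that $[v-4\varepsilon,v+4\varepsilon]\subset J$ and every entry is at distance at least $\gamma:=20\varepsilon$ from $v$. Subtract $v$ from all outcomes, so that $v=0$.

Say that $a$ *beats* an opposing action if its mean reward against that action is at least $\gamma$. Of any two opposing actions, exactly one beats the other. Since $\underline v<0<\overline v$, every action is beaten by some action.

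Define the *surplus* of $a$ over a level $x$ by
$$S_a^x(t)=n_a(t)(U_a(t)-x)=G_a(t)+c_p\sqrt{n_a(t)\log t}-xn_a(t).$$
Let $t_1$ be a large time. No constant below depends on it. Lemmas 5–7 are proved at the end of this appendix.

**Lemma 5.** *If all sample means are bounded by a constant up to a large time $t$, then $n_a(t)\ge c\log t$ for all $a$. Hence an idle index rises by at most $C/(t\log t)$ in round $t+1$.*

**Lemma 6.** *With positive probability, the following hold at a stopping time $\tau_0\in[t_1,4t_1]$:*

- *all outcomes so far are bounded by $B:=\gamma+1$, and $S_a^{-2\varepsilon}(\tau_0)\ge-B$ for all $a$;*
- *all indices of player 2 are at most $-2\varepsilon$;*
- *the second-largest index of player 1 is at most $\theta_0:=-2\varepsilon+C/\log t_1$.*

**The good event.** Condition on such a history. We require that, for all $a$ and all $\tau_0\le s\le t$, the noise summed over the $m$ plays of $a$ in $(s,t]$ be at most
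$$\gamma m/4+(4/\gamma)\log n_a(s)$$
in absolute value. For a given action and starting count $n$, Ville's inequality bounds the failure probability by $2n^{-2}$. All starting counts are at least $c\log t_1$, so the good event has conditional probability at least $1/2$.

We work on this event from now on. Sample means remain bounded, so Lemma 5 applies throughout.

Let $|x|\le5\varepsilon$. If the $m$ plays of $a$ in $(s,t]$ are all against actions that $a$ beats, then
$$S_a^x(t)\ge S_a^x(s)+\gamma m/2-C\log n_a(s).\tag{5}$$
If they are all against actions that beat $a$, then
$$S_a^x(t)\le S_a^x(s)-\gamma m/2+C\sqrt{t\log t}.\tag{6}$$

**The floor.** Let $\ell(t)$ be the minimum of $-2\varepsilon$ and all values $u_p(s)$ with $p\in\{1,2\}$ and $\tau_0\le s\le t$. Whenever $\ell(t)\ge-3\varepsilon$,
$$S_a^{\ell(t)}(t)\ge-C\log n_a(t)\ \text{ for all }a,\qquad |\bar r_t|\le4\varepsilon.\tag{7}$$
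Indeed, an action selected since $\tau_0$ had nonnegative surplus over $\ell(t)$ at its last selection, and one play costs at most $C\log n_a(t)$. Lemma 6 covers the other actions. Summing over each player's actions gives the second bound.

It remains to show that $\ell(t)\ge-3\varepsilon$ forever.

**The induction.** We construct times $\tau_k$, actions $w_k$ and levels $\theta_k$ with three properties. The owner of $w_k$ is called the *holder*.

1. At time $\tau_k$, the holder's other indices are at most $\theta_k$. Also $\theta_k\ge\ell(\tau_k)$ and $S_{w_k}^{\theta_k}(\tau_k)\ge\tau_k/\log\tau_k$.
2. Every action that beats $w_k$ had index at most $\theta_{k-1}$ at time $\tau_{k-1}\ge\tau_k/3$, and has been idle from then until $\tau_k$.
3. $\theta_{k-1},\theta_k\le-3\varepsilon/2$ and $\ell(\tau_k)\ge-5\varepsilon/2$.

Since indices are bounded, property 1 implies $n_{w_k}(\tau_k)\ge\sqrt{\tau_k}$.

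For $k=0$, take $\tau_{-1}=\tau_0$ and $\theta_{-1}=-2\varepsilon$, and let $w_0$ be the top row. Player 2's total reward is at most $-2\varepsilon\tau_0$, and the other rows have negative totals. So $G_{w_0}(\tau_0)\ge2\varepsilon\tau_0$, and the three properties follow from Lemmas 5 and 6.

**Lemma 7.** *Suppose properties 1–3 hold at $k$. Then there are times $\tau_k\le s_k<\tau_{k+1}\le3\tau_k$, an action $w_{k+1}$ beating $w_k$, and a level $\theta_{k+1}$ such that properties 1 and 2 hold at $k+1$. The owner of $w_k$ has total reward at least $\varepsilon s_k$ at time $s_k$. Moreover,*
$$\ell(\tau_{k+1})\ge\ell(\tau_k)-CN_k^{-1/2},\qquad\theta_{k+1}\le\theta_{k-1}+CM_k^{-1/2}+C(\log\tau_k)^{-3/2},\tag{8}$$
*where $M_k=n_{w_{k+1}}(\tau_k)$, and $N_k$ is the largest count at time $\tau_k$ of an action beating $w_k$.*

We check that property 3 persists. Between $s_k$ and $s_{k+1}$, the total outcome changes by at least $2\varepsilon s_k$. Hence $s_{k+1}\ge(1+c)s_k$, and $\tau_k\ge(1+c)^kt_1/3$.

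If $w_{k+1}$ has occurred before, most recently as $w_j$, then $M_k\ge\sqrt{\tau_j}$. If $w_k$ has occurred before, most recently as $w_j$, then $w_{j+1}$ beats it, so $N_k\ge\sqrt{\tau_j}$. In each case, distinct $k$ give distinct $j$. There are at most $K$ first occurrences, and for these we use Lemma 5.

The error terms in (8) therefore total at most
$$C(\log t_1)^{-1/2}+C\sum_j\big(\tau_j^{-1/4}+(\log\tau_j)^{-3/2}\big).$$
This tends to zero as $t_1\to\infty$. So for large $t_1$, property 3 holds at every $k$, and (7) completes the proof. ∎

### C.3 Proof of Lemma 5

At some time in $[t/2,t]$, the player selects an action that already has at least $t/(4K)$ plays. That action's index is bounded, so all of the player's indices are bounded above at that time. Thus all its bonuses are bounded, which gives $n_a(t)\ge c\log t$. The second claim follows from Lemma 1. ∎

### C.4 Proof of Lemma 6

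In each round, the events $r_t\in[\gamma,B]$ and $r_t\in[-B,-\gamma]$ have conditional probability at least $c$. We prescribe one of them in each round, in three stages.

Until time $t_1$, choose the sign opposite to the running sum, so that $|t\bar r_t|\le B$. By Lemma 5, each action was last selected at a time $s\ge c\log t_1$. Its index was then at least $-B/s\ge-2\varepsilon$. Thus $S_a^{-2\varepsilon}(t_1)\ge-B$ for all $a$.

In the second stage, choose negative outcomes until $u_1\le-2\varepsilon$. In the third, choose positive outcomes until $u_2\le-2\varepsilon$, and call that time $\tau_0$.

The bound $S_a^{-2\varepsilon}\ge-B$ persists in both stages. The losing player selects only actions of positive surplus, and the winning player's surpluses do not decrease. Summing this bound gives $|\bar r_t|\le4\varepsilon$ throughout. Since each round costs the losing player at least $20\varepsilon$, each stage at most doubles the time.

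By Lemmas 1 and 5, player 1's second-largest index rises by at most $C/\log t_1$ during the third stage. ∎

### C.5 Proof of Lemma 7

Write $\tau=\tau_k$ and $w=w_k$, and call the holder's opponent the *searcher*. Let $s=s_k$ be the first time from $\tau$ onward at which the searcher selects an action beating $w$.

*The holder keeps $w$.* For $\tau\le t\le\min\{s,2\tau\}$, induction on $t$ using (5) gives
$$U_w(t)>\theta_k+\frac{\gamma(t-\tau)}{4\tau}.$$
The holder's idle indices are at most $\theta_k+C(t-\tau)/(\tau\log\tau)$, so it keeps selecting $w$.

*The floor barely moves.* While $w$ is held, (5) and (7) show that every action $a$ beating $w$ satisfies
$$U_a(t)\ge\ell(\tau)-C\frac{\log n_a(\tau)}{n_a(\tau)}.$$
So, for as long as $w$ is held with index at least $\theta_k$,
$$\ell(t)\ge\ell(\tau)-CN_k^{-1/2}\ge-3\varepsilon.\tag{9}$$
If $s\ge2\tau$, the searcher's total at time $2\tau$ would be at most $4\varepsilon\tau-15\varepsilon\tau+C\log\tau$. This contradicts (7). Hence $s<2\tau$.

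*The holder has a reserve.* Let $a_0$ be the action that the searcher selects at time $s$, and let $x=U_{a_0}(s)$. By property 2 and (9),
$$-3\varepsilon\le x\le\theta_{k-1}+C/\log\tau\le-\varepsilon.$$
So the holder's total reward is at least $\varepsilon s$. Its idle indices are negative, and therefore $G_w(s)\ge\varepsilon s$.

Set $\Delta=\lceil s/\sqrt{\log s}\rceil$ and $\tau_{k+1}=s+\Delta$. Through time $\tau_{k+1}$, the total $G_w$ stays positive and the holder's idle indices stay negative. So $w$ is held throughout, and (9) gives the first bound in (8).

*A new holder emerges.* By (5) for $a_0$ and Lemma 5, the searcher's top index on $[s,\tau_{k+1}]$ is at least
$$x'=x-C\frac{\log\log s}{\log s}.$$
An action beaten by $w$ has surplus at most $s(x-x')$ over $x'$ at time $s$. It can be selected only while that surplus is nonnegative. By (6), it is played $o(\Delta)$ times. Hence some action $w_{k+1}$ beating $w$ is played at least $\Delta/(2K)$ times.

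Let $y$ be the index of $w_{k+1}$ when it is first selected in this interval. Property 2 and Lemma 1 give $y\le\theta_{k-1}+CM_k^{-1/2}$. Since $y$ is a top index, $y\ge\ell(\tau_{k+1})$. By Lemmas 1 and 5, the searcher's second-largest index at $\tau_{k+1}$ is at most
$$\theta_{k+1}:=y+C(\log s)^{-3/2}.$$
By (5),
$$S_{w_{k+1}}^{\theta_{k+1}}(\tau_{k+1})\ge\frac{\gamma\Delta}{4K}-C\log s-\frac{Cs}{(\log s)^{3/2}}\ge\frac{\tau_{k+1}}{\log\tau_{k+1}}.$$
This proves property 1 and the second bound in (8).

Finally, any action beating $w_{k+1}$ belongs to the old holder and differs from $w$. It has therefore been idle since $\tau$, which proves property 2. ∎

## D Proof of Theorem 3

Shift the outcomes so that $v=0$, and relabel so that $A_{11},A_{22}>0>A_{12},A_{21}$. An action *beats* an opposing one if its mean reward against it is positive.

Let $E=\{\bar r_t\to0\}$. Let $\pi$ be the distribution on entries with $\pi_{ij}\propto1/|A_{ij}|$, and let $q_a$ be the marginal probability of action $a$. Let $X_t$ and $Y_t$ be the smaller indices of players 1 and 2.

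Define the *gap* $D_p(t)$ as $t$ times the index of player $p$'s first action minus that of its second. Its sign determines the selection, and ties have probability zero. The *overshoot* $\omega_p(t)$ equals $|D_p(t)|$ if the sign changed in round $t$, and is zero otherwise. We use two lemmas, proved below.

**Lemma 8.** *Almost surely on $E$, both $U_a(t)$ and $n_a(t)/t-q_a$ are $O(\sqrt{(\log t)/t})$ for every $a$.*

**Lemma 9.** *There are deterministic $\kappa_1,\kappa_2>0$ such that, almost surely on $E$, for all large powers of two $T$,*
$$\max_{T\le s\le2T}\Big|\sum_{T<t\le s}\big(\kappa_2\omega_1(t)-\kappa_1\omega_2(t)\big)\Big|\le T^{0.45}.$$

The idle action in round $t$ starts with the smaller index. After the round, the smaller index is its new index minus $\omega_p(t)/t$. So on $E$, Lemmas 1 and 8 give
$$X_t-X_{t-1}=-\frac{\omega_1(t)}t+O\big(t^{-3/2}(\log t)^{-1/2}\big),\tag{10}$$
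and likewise for $Y_t$. Define
$$V_t=\frac{\kappa_2X_t-\kappa_1Y_t}{\kappa_1+\kappa_2}.$$
By (10), Lemma 9 and summation by parts,
$$|V_{2T}-V_T|=O\big(T^{-0.55}+(T\log T)^{-1/2}\big).$$
Since $V_t\to0$ on $E$, summing over dyadic blocks gives $\sqrt T\,V_T\to0$ along powers of two, almost surely on $E$.

Adding $\theta$ to all outcomes adds $\theta$ to $V_T$. So for every $\delta>0$, Lemma 3 gives
$$\mathbb P(E)\le\liminf_k\mathbb P\big(|V_{2^k}|\le\delta\,2^{-k/2}\big)\le\delta.$$
Finally, $v^*\in(\underline v,\overline v)$ because the equilibrium is fully mixed. ∎

### D.1 Proof of Lemma 8

The top index is at least the player's average reward. So on $E$, Lemma 2 gives $G_a(t)\ge-o(t)$ for all $a$. Each player's two totals sum to $o(t)$, so every $G_a(t)$ is $o(t)$.

Let $N_{ij}(t)$ count the plays of entry $(i,j)$. Up to noise, each $G_a(t)$ is the difference of the two numbers $N_{ij}(t)|A_{ij}|$ in the row or column $a$. These four numbers therefore agree up to
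$$O\big(\max_a|G_a(t)|+\sqrt{t\log t}\big).\tag{11}$$
It follows that $n_a(t)/t\to q_a$ and $U_a(t)\to0$.

By Lemma 1, the total rise of $X$ or $Y$ after time $t$ is $o(t^{-1/2})$. Both tend to zero, so every index is at least $-o(t^{-1/2})$. The rewards cancel when summed over all four actions, so $\sum_an_a(t)U_a(t)=O(\sqrt{t\log t})$. This gives the bound on the indices, and (11) then gives the bound on the counts. ∎

### D.2 Proof of Lemma 9

Call $t$ *regular* if $|U_a(t)|\le t^{-0.4}$ and $|n_a(t)/t-q_a|\le t^{-0.4}$ for all $a$. On $E$, all large times are almost surely regular.

Suppose player $p$ selects $a$ at a large regular time $t$. Its sample mean changes by $(r^p_{t+1}-G_a/n_a)/(n_a+1)$, and both bonuses change by $O(t^{-3/2}\sqrt{\log t})$. Therefore
$$D_p(t+1)-D_p(t)=\pm\big(q_a^{-1}+O(t^{-0.4})\big)r^p_{t+1}+O(t^{-0.4}).\tag{12}$$
The sign is positive for the first action, and the error terms are determined by the past. Whichever action is selected, the gap has drift at least $c$ toward the action that beats the opponent's current one.

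Fix a large power of two $T$, and stop the process at the first irregular time in $[T/2,3T]$. By Gaussian tail bounds and the inequalities of Ville and Azuma, the following hold in this interval, up to the stopping time, with probability $1-O(1/T)$.

- **(G1)** All outcomes and gap increments are at most $\log T$ in absolute value.
- **(G2)** Over any $m$ consecutive rounds against a fixed action, a player's gap moves at least $cm-\log^2T$ toward the action that beats it.
- **(G3)** Among any $\lceil T^{1/4}\rceil$ consecutive times, at most $CT^{0.15}$ have $\min_p|D_p|\le T^{-0.1}$.

For (G3), note that each gap has a bounded conditional density. By Borel–Cantelli, almost surely on $E$ these statements hold throughout $[T/2,3T]$ for all large $T$.

**Step 1: one gap is always large.** Let $Z(t)=q_a|D_1(t)|+q_b|D_2(t)|$, where $a,b$ are the selected actions. The rewards sum to zero, and each player's two frequencies sum to one. So (12) gives
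$$Z(t)-Z(t-1)=\omega_1(t)+\omega_2(t)+O(T^{-0.4}\log T).$$

Suppose $Z(t)<T^{1/20}$ for some $t\in[T,2T]$. Then throughout the preceding $\lceil T^{1/4}\rceil$ rounds, $Z\le2T^{1/20}$, and the overshoots in those rounds total at most $2T^{1/20}$.

At every time, one player's action is beaten. By (G2), a switch must then occur in every $CT^{1/20}$ rounds, giving at least $cT^{1/5}$ switches. By (G3), their overshoots total at least $cT^{1/10}$, a contradiction. Hence
$$\max_p|D_p(t)|\ge\tfrac12T^{1/20}\qquad(T\le t\le2T).\tag{13}$$

**Step 2: switches occur in alternating episodes.** Let $\zeta=\lceil T^{1/50}\rceil$. By (13), (G1) and (G2), both gaps exceed $\zeta$ in absolute value at some time in $[T,T+C\zeta]$.

From the first such time, wait until the player whose action is beaten has $|D_p|\le\zeta$. No switch occurs during this wait, and at its end $|D_p|\in[\zeta/2,\zeta]$. Call the next $\zeta^2$ rounds an *episode* of player $p$.

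Since $\zeta^2\log T=o(T^{1/20})$, the opponent holds one action throughout the episode. By (G2), player $p$ ends on the action that beats it, and both gaps again exceed $\zeta$ in absolute value. We then repeat the construction with the roles exchanged.

The held action thus cycles through all four actions. Every switch after the initial stretch lies in an episode. The overshoots total at most $\zeta^3$ in each episode and in the initial stretch.

**Step 3: the mean overshoot of an episode.** Fix the held action $b$, and orient the gap so that positive values select the action that beats $b$. Dropping the error terms in (12) gives an *ideal chain*. Its steps are Gaussian with positive mean, with one law on each side of zero. Start it at $-z$, and let $\Omega$ be the sum of all its overshoots.

Each visit to the positive side is final with probability at least $c$. By log-concavity, the overshoot of a step, given that it crosses zero, is stochastically dominated by that of a step from zero conditioned on crossing. So $\mathbb E_z\Omega^2\le C$ uniformly in $z$.

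We use the following standard fact. For a Gaussian random walk with positive drift, the law of the overshoot above a level $z$ converges in total variation, at rate $Ce^{-cz}$, to a law on $(0,\infty)$. This is the renewal theorem for a spread-out distribution with an exponential moment (Asmussen, 2003, Chapter VII), applied to the ladder heights.

The ideal chain's future after its first crossing depends only on that overshoot. With the second-moment bound, this gives $\mathbb E_z\Omega=\mu_b+O(e^{-cz})$ for a constant $\mu_b>0$.

Now let $z\in[\zeta/2,\zeta]$. A sign change after step $\zeta^2$ has probability at most $Ce^{-c\zeta^2}$. Thus the total overshoot of the first $\zeta^2$ steps, truncated at $\zeta^3$, has mean $\mu_b+O(\zeta^{-3})$.

We transfer this to the real process. If an episode is interrupted by an irregular time or an opposing switch, complete it with independent ideal steps. Abandon the construction after any departure from the pattern of Step 2. Neither convention has any effect on the event considered in Step 2.

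By (12), each step of a completed episode is conditionally within $O(T^{-0.4})$ of the ideal step in total variation. So its truncated total overshoot has conditional mean
$$\mu_b+O(\zeta^{-3}+\zeta^5T^{-0.4})=\mu_b+O(T^{-0.06}).$$

**Step 4: summation.** Let $\kappa_p$ be the sum of $\mu_b$ over the two actions of player $p$'s opponent. Let $N(s)$ count the complete cycles of four episodes by time $s$.

We apply Azuma's inequality to the episodes, with a union bound over their number, and then Borel–Cantelli. Almost surely on $E$, for all large $T$ and all $s\in[T,2T]$,
$$\sum_{T<t\le s}\omega_p(t)=\kappa_pN(s)+O\Big(N(s)T^{-0.06}+\big(1+\sqrt{N(s)}\big)T^{0.06}\log T\Big).$$
By (10) and Lemma 8, the left side is $O(\sqrt{T\log T})$. This forces $N(s)=O(\sqrt{T\log T})$, so the error term is $O(T^{0.44}\sqrt{\log T})$. The main terms cancel in the stated combination. ∎

## E Proof of Corollary 1

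For part (a), apply Theorem 2(b) to an interval at positive distance from $v^*$. Then use (1) and Fatou's lemma.

For part (b), label the game as in Appendix D, and let $(x,y)$ be its equilibrium. By symmetry, assume $x_1\ne x_2$. Suppose the frequencies converge to $(x,y)$.

Then player 1's last switch before time $t$ occurs at time $t-o(t)$. Its two sample means differ by $o(1)$ at that switch and change by $o(1)$ afterwards. So both equal $\bar r_t+o(1)$.

Take a subsequence along which $\bar r_t$ tends to some $v$ and the joint frequencies converge. Their limit has the form $x_iy_j+(-1)^{i+j}d$ for some $d$. The equilibrium conditions give $(Ay)_i=v^*$ and
$$m:=x_1(A_{11}-A_{12})=x_2(A_{22}-A_{21})>0.$$
Computing the limit of each row's sample mean, we obtain
$$v=v^*+\frac{dm}{x_1^2}=v^*+\frac{dm}{x_2^2}.$$
Hence $d=0$ and $v=v^*$. So $\bar r_t\to v^*$, which has probability zero by Theorem 3. ∎
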